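\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,d}

\title{Pairs Trading with Negative-Power Utility:\\
A Short Proof without Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kozhevnikov's theorem on finite-horizon
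consumption and investment with an Ornstein--Uhlenbeck spread and utility
$U(x)=-x^{-\gamma}$, $\gamma>0$. As in the original, the interest and
discount rates are nonnegative, terminal wealth has a positive weight, and
wealth must stay nonnegative. We obtain the explicit value function, the
optimal feedback and its uniqueness, and the integrability of the suprema
of negative powers of optimal wealth and consumption for orders
$0<m\le1+\gamma$. The proof applies one It\^o identity to two powers of the
stochastic exponential in the state-price deflator. The power
$\gamma/(1+\gamma)$ gives the optimal wealth. A power slightly above $1$,
multiplied by an exponential-quadratic weight, is a supermartingale, and
its maximal inequality gives both the budget identity and the moment
bounds. No change of measure, martingale criterion or Gaussian moment
calculation is needed.
\end{abstract}

\section{Introduction}\label{sec:introduction}

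We study an investor who trades an Ornstein--Uhlenbeck spread over a finite
horizon and values consumption and terminal wealth by $U(x)=-x^{-\gamma}$,
$\gamma>0$. Our purpose is to simplify the proof of the main theorem of
Kozhevnikov~\cite[Theorem~2.1]{Kozhevnikov2026}, which solves this problem.

Kim and Omberg~\cite{KimOmberg1996} found explicit portfolios for terminal
utility under a mean-reverting risk premium, and Wachter~\cite{Wachter2002}
treated consumption when such a market is complete. For spread trading,
the terminal-wealth problem goes back to Boguslavsky and
Boguslavskaya~\cite{BoguslavskyBoguslavskaya2004}. Albosaily and
Pergamenchtchikov~\cite{AlbosailyPergamenchtchikov2024} added consumption
with a positive power exponent. Kabanov and
Kozhevnikov~\cite{KabanovKozhevnikov2024} shortened their analysis by
linearizing the Hamilton--Jacobi--Bellman equation.

Kozhevnikov~\cite{Kozhevnikov2026} settled the case of a negative exponent
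on every finite horizon. His theorem also bounds the negative moments of
optimal wealth and consumption up to the order $1+\gamma$. We know of no
other proof of the full statement. Most of its probabilistic machinery
serves the moment bound and concerns the stochastic exponential $Z$ in the
state-price deflator. A criterion of Bene\v{s} type
\cite{KlebanerLiptser2013} is first proved by localization, Girsanov's
theorem and Gronwall's inequality. It provides a family of new measures,
under which Jensen's inequality and exponential moments of Gaussian
squares give $\E Z_T^b<\infty$ for some $b>1$. Doob's $L^p$ inequality is
then applied to $Z$ and to the spread $S$, and the two bounds are joined by
H\"older's inequality and a polynomial lower bound for the
wealth--consumption ratio. The budget identity has a separate argument.

We replace these steps by one estimate,
$\E\sup_v Z_ve^{\varepsilon S_v^2}<\infty$ for some $\varepsilon>0$
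depending on the horizon (Proposition~\ref{prop:maximal}). Its proof
consists of checking the sign of a drift under the original measure and
applying the maximal inequality for a positive supermartingale. The
estimate controls $Z$ and $S$ together, and the lower bound it requires for
the wealth--consumption ratio follows from continuity alone. The same drift
formula, with another exponent, verifies the explicit solution and gives
the dynamics of the optimal wealth. The nonlinear Bellman equation is not
used.

Several ingredients come from earlier work. The linear equation and its
solution are those of~\cite{KabanovKozhevnikov2024,Kozhevnikov2026}; see
also~\cite{Wachter2002}. The choice of the candidate and its comparison
with other controls follow the martingale method
\cite{KaratzasLehoczkyShreve1987,CoxHuang1989} as used
in~\cite{Kozhevnikov2026}; we only condense the comparison into one
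identity. Exponential Lyapunov functions whose coefficient decays in time
are a known tool for stochastic differential equations; see Cox,
Hutzenthaler and Jentzen~\cite[Section~2.2]{CoxHutzenthalerJentzen} and,
for suprema, Hudde, Hutzenthaler and
Mazzonetto~\cite[Corollary~3.3]{HuddeHutzenthalerMazzonetto}. The maximal
inequality is applied to $Z$ itself
in~\cite[Proposition~4.1]{Kozhevnikov2026}. Our contribution is to attach
such a Lyapunov function to $Z^b$ and to base the whole theorem on the
resulting supermartingale. No result of the cited papers is used in the
proof. The further results of~\cite{Kozhevnikov2026}, on orders above
$1+\gamma$, deterministic bounds and expected wealth, lie outside its main
theorem and are not treated here.

Section~\ref{sec:model} states the theorem. Section~\ref{sec:explicit}
derives the It\^o identity, checks the explicit solution and proves the
maximal estimate. Section~\ref{sec:verification} contains the verification,
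and Section~\ref{sec:moments} deduces the moment bounds.

\section{Model and main result}\label{sec:model}

Fix $0\le t<T<\infty$, an initial wealth $x>0$, an initial spread $s\in\R$,
and parameters
\begin{equation}\label{eq:assumptions}
\kappa,\sigma,\gamma,\beta>0,\qquad r,\delta\ge0.
\end{equation}
We work on a complete probability space $(\Omega,\mathcal F,\P)$ carrying a
standard Brownian motion $W$, with the usual augmentation of the filtration
generated by the increments of $W$ after time $t$. Put $\kappa_1:=\kappa+r$.
The spread $S$, and the wealth $X$ of an investor who holds $a_v$ units of
it and consumes at rate $c_v$, satisfy
\begin{alignat}{2}
dS_v&=-\kappa S_v\dd v+\sigma\dd W_v,&\qquad S_t&=s,\label{eq:S}\\
dX_v&=(rX_v-\kappa_1a_vS_v-c_v)\dd v+\sigma a_v\dd W_v,&\qquad X_t&=x.
\label{eq:X}
\end{alignat}
The class $\cA_t$ consists of the predictable pairs $(a,c)$ such that,
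almost surely, $a\in L^2([t,T])$, $c\in L^1_+([t,T])$ and $X\ge0$ on
$[t,T]$. Setting $0^{-\gamma}:=+\infty$, define
\[
J(a,c):=-\E\left[\int_t^Te^{-\delta(v-t)}c_v^{-\gamma}\dd v
 +\beta e^{-\delta(T-t)}X_T^{-\gamma}\right],\qquad
J^*(x,s,t):=\sup_{(a,c)\in\cA_t}J(a,c).
\]

The solution is expressed through the constants
\[
\rho:=-\frac{r\gamma+\delta}{1+\gamma},\qquad
\lambda_{1,2}:=\frac{\kappa-\gamma r}{1+\gamma}
 \pm\sqrt{\frac{\kappa^2+\gamma r^2}{1+\gamma}},\qquad
\Delta:=\lambda_1-\lambda_2>0
\]
and the functions of $\tau\ge0$
\begin{equation}\label{eq:fg}
g(\tau):=\frac{\lambda_1\lambda_2(1-e^{-\Delta\tau})}
 {\sigma^2(\lambda_1-\lambda_2e^{-\Delta\tau})},\qquad
f(\tau):=e^{(\lambda_2/2+\rho)\tau}
 \sqrt{\frac{\Delta}{\lambda_1-\lambda_2e^{-\Delta\tau}}}.
\end{equation}
These are $g^\theta(v)$ and $f^\theta(v)$ of~\cite{Kozhevnikov2026} with
$\tau=\theta-v$. For $y\in\R$ and $t\le v\le T$, put
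$\tilde u(y,\tau):=f(\tau)e^{g(\tau)y^2/2}$ and
\begin{align}
u(y,v)&:=\int_0^{T-v}\tilde u(y,\tau)\dd\tau
 +\beta^{1/(1+\gamma)}\tilde u(y,T-v),\label{eq:u}\\
R(y,v)&:=\frac{u_y(y,v)}{u(y,v)}-\frac{\kappa_1y}{(1+\gamma)\sigma^2}.
\label{eq:R}
\end{align}

\begin{theorem}[Kozhevnikov~\cite{Kozhevnikov2026}]\label{thm:main}
Assume~\eqref{eq:assumptions}.
\begin{enumerate}
\item[\textup{(i)}] There is a unique strong solution of
\begin{equation}\label{eq:closed-loop}
dX_v^*=X_v^*\left[\left(r-\kappa_1S_vR(S_v,v)-\frac1{u(S_v,v)}\right)\dd v
 +\sigma R(S_v,v)\dd W_v\right]
\end{equation}
with $X_t^*=x$. It is strictly positive, and $\cA_t$ contains the control
\begin{equation}\label{eq:feedback}
a_v^*=X_v^*R(S_v,v),\qquad c_v^*=\frac{X_v^*}{u(S_v,v)}.
\end{equation}
\item[\textup{(ii)}] This control is optimal, and
$J^*(x,s,t)=-x^{-\gamma}u(s,t)^{1+\gamma}$.
\item[\textup{(iii)}] Every optimal control equals $(a^*,c^*)$
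$dv\otimes d\P$-almost everywhere, and its wealth is indistinguishable
from $X^*$.
\item[\textup{(iv)}] For $0<m\le1+\gamma$,
\[
\E\left[\sup_{t\le v\le T}(X_v^*)^{-m}
 +\sup_{t\le v\le T}(c_v^*)^{-m}\right]<\infty.
\]
\end{enumerate}
\end{theorem}

All the data depend on time only through differences, so we take $t=0$
from now on. Besides It\^o calculus, we use two elementary facts. A
nonnegative continuous local supermartingale $Y$ with constant $Y_0$ is a
supermartingale by Fatou's lemma, and stopping it at a level $z>0$ gives
\begin{equation}\label{eq:weak}
\P\Bigl(\sup_{v\le T}Y_v\ge z\Bigr)\le\frac{Y_0}{z}.
\end{equation}
A local martingale dominated by an integrable random variable is a
martingale.

\section{Explicit solution and a maximal estimate}\label{sec:explicit}

\subsection{The It\^o identity}

Let $Z:=\cE\bigl(\frac{\kappa_1}{\sigma}\int_0^\cdot S_v\dd W_v\bigr)$,
where $\cE$ denotes the stochastic exponential. For $b\in\R$,
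\[
dZ_v^b=Z_v^b\left[\frac{b(b-1)\kappa_1^2}{2\sigma^2}S_v^2\dd v
 +\frac{b\kappa_1}{\sigma}S_v\dd W_v\right].
\]
Hence, for a smooth function $\varphi(y,v)$ evaluated at $(S_v,v)$, the
product rule gives
\begin{equation}\label{eq:ito}
d(Z_v^b\varphi)=Z_v^b\left[(\varphi_v+\cL_b\varphi)\dd v
 +\Bigl(\sigma\varphi_y+\frac{b\kappa_1}{\sigma}S_v\varphi\Bigr)\dd W_v\right],
\end{equation}
where
\[
\cL_b\varphi:=\frac{\sigma^2}{2}\varphi_{yy}+(b\kappa_1-\kappa)y\varphi_y
 +\frac{b(b-1)\kappa_1^2}{2\sigma^2}y^2\varphi.
\]
For $\lambda\in\R$, differentiation gives
\begin{equation}\label{eq:quadratic}
\cL_b\,e^{\lambda y^2/(2\sigma^2)}
=\left(\frac\lambda2+p_b(\lambda)\frac{y^2}{2\sigma^2}\right)
 e^{\lambda y^2/(2\sigma^2)},
\end{equation}
with the polynomial
\begin{equation}\label{eq:p}
\begin{split}
p_b(\lambda)&:=\lambda^2+2(b\kappa_1-\kappa)\lambda+b(b-1)\kappa_1^2\\
&\phantom{:}=(\lambda+b\kappa_1-\kappa)^2-(1-b)\kappa^2-br^2.
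\end{split}
\end{equation}
We shall use these formulas with $b=q:=\gamma/(1+\gamma)$ and with $b$
slightly larger than $1$.

\subsection{The linear equation}

\begin{lemma}\label{lem:u}
The function $u$ is smooth, positive and bounded on $\R\times[0,T]$, and
\begin{equation}\label{eq:pde}
u_v+\cL_qu+\rho u=-1,\qquad u(y,T)=\beta^{1/(1+\gamma)}.
\end{equation}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
$1/u(y,v)\le C_\varepsilon e^{\varepsilon y^2}$ on $\R\times[0,T]$.
\end{lemma}

\begin{proof}
By~\eqref{eq:p}, the roots of $p_q$ are $\lambda_1$ and $\lambda_2$, and
$p_q(0)<0$. Thus $\lambda_2<0<\lambda_1$, so that $g\le0$ and $f>0$. The
positive function
$\psi(\tau):=(\lambda_1e^{-\lambda_2\tau}-\lambda_2e^{-\lambda_1\tau})/\Delta$
solves $\psi''+(\lambda_1+\lambda_2)\psi'+\lambda_1\lambda_2\psi=0$,
and~\eqref{eq:fg} reads $\sigma^2g=-\psi'/\psi$ and
$f=e^{\rho\tau}\psi^{-1/2}$. Therefore
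\[
\sigma^2g'=p_q(\sigma^2g),\qquad f'/f=\rho+\sigma^2g/2,\qquad
g(0)=0,\qquad f(0)=1.
\]
By~\eqref{eq:quadratic}, this means $\tilde u_\tau=(\cL_q+\rho)\tilde u$ and
$\tilde u(y,0)=1$. On $\R\times[0,T]$ the function $\tilde u$ is smooth,
positive and bounded, and hence so is $u$. Differentiating~\eqref{eq:u}, we
obtain
\[
(\cL_q+\rho)u=\tilde u(y,T-v)-1+\beta^{1/(1+\gamma)}\tilde u_\tau(y,T-v)
=-1-u_v.
\]
The terminal value is read off from~\eqref{eq:u}.

By continuity, there is $\eta>0$ such that $f\ge1/2$ and
$g\ge-2\varepsilon$ on $[0,\eta]$. Keeping only the integral
in~\eqref{eq:u} if $T-v\ge\eta$, and only the last term otherwise, gives
$u(y,v)\ge\frac12\min\{\eta,\beta^{1/(1+\gamma)}\}e^{-\varepsilon y^2}$.
\end{proof}

\subsection{The maximal estimate}

For $b>1$ the last term of $\cL_b$ is positive and quadratic in $y$, but its
coefficient tends to zero as $b\downarrow1$. An exponential-quadratic weight
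that decreases fast enough in time can therefore absorb it.

\begin{proposition}\label{prop:maximal}
There exists $\varepsilon>0$, depending on $\kappa$, $r$, $\sigma$ and $T$,
such that
\[
\E\Bigl[\sup_{v\le T}Z_ve^{\varepsilon S_v^2}\Bigr]<\infty.
\]
\end{proposition}

\begin{proof}
Let $h(v):=e^{-2(1+r)v}\in(0,1]$. Since $p_1(\lambda)=\lambda^2+2r\lambda$,
we have $h'+p_1(h)=h^2-2h<0$ on the compact interval $[0,T]$. By continuity,
we can fix $b>1$ such that $h'+p_b(h)\le0$ on $[0,T]$. For
$\varphi(y,v):=\exp\{h(v)y^2/(2\sigma^2)-v/2\}$,
formula~\eqref{eq:quadratic} gives
\[
\varphi_v+\cL_b\varphi
=\left(\frac{h-1}{2}+\bigl(h'+p_b(h)\bigr)\frac{y^2}{2\sigma^2}\right)\varphi
\le0.
\]
By~\eqref{eq:ito}, $Y_v:=Z_v^b\varphi(S_v,v)$ is a positive local
supermartingale, and~\eqref{eq:weak} yields
$\P(\sup_{v\le T}Y_v^{1/b}\ge z)\le Y_0z^{-b}$. As $b>1$, this supremum is
integrable. Finally, $Z_ve^{\varepsilon S_v^2}\le e^{T/2}Y_v^{1/b}$ for
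$\varepsilon:=h(T)/(2\sigma^2b)$.
\end{proof}

\section{Verification}\label{sec:verification}

\subsection{The feedback control and its budget identity}

Let $\xi_v:=e^{-rv}Z_v$ be the state-price deflator. For any It\^o process
with $dX_v=\mu_v\dd v+\nu_v\dd W_v$,
\[
d(\xi_vX_v)=\xi_v\left[\Bigl(\mu_v-rX_v+\frac{\kappa_1}{\sigma}S_v\nu_v\Bigr)\dd v
 +\Bigl(\nu_v+\frac{\kappa_1}{\sigma}S_vX_v\Bigr)\dd W_v\right].
\]
Comparing coefficients shows that the dynamics in~\eqref{eq:X} are
equivalent to
\begin{equation}\label{eq:deflated}
d(\xi_vX_v)=-\xi_vc_v\dd v
 +\xi_v\Bigl(\sigma a_v+\frac{\kappa_1}{\sigma}S_vX_v\Bigr)\dd W_v.
\end{equation}
Consequently, for every $(a,c)\in\cA_0$ the process
\[
N_v:=\xi_vX_v+\int_0^v\xi_\theta c_\theta\dd\theta
\]
is a nonnegative local martingale starting at $x$. It is therefore a
supermartingale, and $\E N_T\le x$.

With $K:=x/u(s,0)$, define the candidate by
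\begin{equation}\label{eq:candidate}
c_v^*:=K(e^{\delta v}\xi_v)^{-1/(1+\gamma)},\qquad
X_v^*:=u(S_v,v)c_v^*,\qquad a_v^*:=X_v^*R(S_v,v).
\end{equation}

\begin{lemma}\label{lem:candidate}
Theorem~\ref{thm:main}\textup{(i)} holds with the
processes~\eqref{eq:candidate}. The corresponding process $N^*$ is a
martingale, so that $\E N_T^*=x$.
\end{lemma}

\begin{proof}
The relations~\eqref{eq:feedback} and $X_0^*=x$ hold by definition, and
\begin{equation}\label{eq:power}
\xi_vc_v^*=Ke^{\rho v}Z_v^q,\qquad \xi_vX_v^*=Ke^{\rho v}Z_v^q\,u(S_v,v).
\end{equation}
Apply~\eqref{eq:ito} with $b=q$ and $\varphi=Ke^{\rho v}u$. In view
of~\eqref{eq:pde},
\[
d(\xi_vX_v^*)=-\xi_vc_v^*\dd v
 +\xi_vX_v^*\Bigl(\sigma\frac{u_y}{u}+\frac{q\kappa_1}{\sigma}S_v\Bigr)\dd W_v.
\]
By~\eqref{eq:R}, the expression in parentheses equals
$\sigma R(S_v,v)+\kappa_1S_v/\sigma$, so this is~\eqref{eq:deflated}. Thus
$X^*$ is the wealth of $(a^*,c^*)$, and inserting~\eqref{eq:feedback}
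in~\eqref{eq:X} gives~\eqref{eq:closed-loop}. The latter equation has the
form $dX^*=X^*\dd M$ for a given continuous semimartingale $M$, so its only
solution is $x\cE(M)$. The three processes~\eqref{eq:candidate} are
continuous and adapted, with $c^*,X^*>0$. Hence $(a^*,c^*)\in\cA_0$.

Since $u$ is bounded and $Z^q\le1+Z$, it follows from~\eqref{eq:power} that
$N^*$ is dominated by a constant multiple of $1+\sup_{v\le T}Z_v$. This
variable is integrable by Proposition~\ref{prop:maximal}, so $N^*$ is a
martingale.
\end{proof}

\subsection{Optimality and uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)} and \textup{(iii)}]
The function $\Phi(z):=z^{-\gamma}+\gamma z-(1+\gamma)$ is strictly convex
on $(0,\infty)$, with $\Phi(1)=\Phi'(1)=0$ and $\Phi(0)=+\infty$. Thus it is
nonnegative and vanishes only at $1$. For $(a,c)\in\cA_0$, put
\[
\Lambda:=\int_0^T\xi_vc_v^*\,\Phi\Bigl(\frac{c_v}{c_v^*}\Bigr)\dd v
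 +\xi_TX_T^*\,\Phi\Bigl(\frac{X_T}{X_T^*}\Bigr)\in[0,\infty].
\]
By~\eqref{eq:candidate} and the terminal condition in~\eqref{eq:pde},
\[
\xi_v(c_v^*)^{1+\gamma}=K^{1+\gamma}e^{-\delta v},\qquad
\xi_T(X_T^*)^{1+\gamma}=K^{1+\gamma}\beta e^{-\delta T}.
\]
Writing out the three terms of $\Phi$ therefore gives
\[
\Lambda=K^{1+\gamma}\left(\int_0^Te^{-\delta v}c_v^{-\gamma}\dd v
 +\beta e^{-\delta T}X_T^{-\gamma}\right)+\gamma N_T-(1+\gamma)N_T^*.
\]
Here $N_T$ is integrable and $\E N_T^*=x$. Taking expectations, we obtain
\begin{equation}\label{eq:gap}
-K^{1+\gamma}J(a,c)=x+\gamma(x-\E N_T)+\E\Lambda,
\end{equation}
where both sides may equal $+\infty$. The last two terms are nonnegative,
and both vanish for $(a^*,c^*)$. Hence this control is optimal and
$J^*(x,s,0)=-xK^{-(1+\gamma)}=-x^{-\gamma}u(s,0)^{1+\gamma}$.

If $(a,c)$ is also optimal, then $\Lambda=0$ almost surely
by~\eqref{eq:gap}. Thus $c=c^*$ $dv\otimes d\P$-almost everywhere and
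$X_T=X_T^*$ almost surely. It follows that $\xi(X-X^*)=N-N^*$ is a
continuous supermartingale vanishing at $0$ and at $T$. Its terminal value
makes it nonnegative and its initial value makes its mean nonpositive, so
it vanishes identically. Hence $X$ and $X^*$ are indistinguishable. The
quadratic variation $\sigma^2\int_0^T(a_v-a_v^*)^2\dd v$ of $X-X^*$ is then
zero, which gives $a=a^*$ almost everywhere.
\end{proof}

\section{Negative moments}\label{sec:moments}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iv)}]
By~\eqref{eq:candidate},
\begin{equation}\label{eq:inverse}
(c_v^*)^{-(1+\gamma)}=K^{-(1+\gamma)}e^{(\delta-r)v}Z_v,\qquad
(X_v^*)^{-(1+\gamma)}=\frac{(c_v^*)^{-(1+\gamma)}}{u(S_v,v)^{1+\gamma}}.
\end{equation}
Take $\varepsilon$ from Proposition~\ref{prop:maximal} and apply
Lemma~\ref{lem:u} with $\varepsilon/(1+\gamma)$. Both processes
in~\eqref{eq:inverse} are then at most a constant multiple of
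$Z_ve^{\varepsilon S_v^2}$ on $[0,T]$, so their suprema are integrable. The
orders $0<m<1+\gamma$ follow from $z^{-m}\le1+z^{-(1+\gamma)}$, $z>0$.
\end{proof}

\begin{remark}
By~\eqref{eq:inverse}, part~(iv) of the theorem implies
$\E\sup_{v\le T}Z_v<\infty$, and hence that $Z$ is a true martingale. Any
proof must therefore contain this fact. In~\cite[Lemma~5.1]{Kozhevnikov2026}
it is established first, to justify the changes of measure. Here it is
never assumed and comes out of Proposition~\ref{prop:maximal}.
\end{remark}

\section*{Use of AI}
The proof and the text of this note were prepared by an AI system.

\end{document}
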